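# Projection Pursuit under Gaussian Measure: Each Dimension of Rotational Symmetry Saves Half a Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much does a one hidden layer network gain when its target function has a symmetry? We answer this question for approximation in Gaussian $L^2$, in any fixed dimension $d\ge2$, with no bound on the size of the weights. Let $G$ be any closed subgroup of $O(d)$, and let $r$ be the largest dimension of its orbits. For $G$-invariant functions of Gaussian Sobolev smoothness $p$, the worst case error of the best sum of $N$ ridge functions has exact order $N^{-p/(2(d-1)-r)}$. The network thus behaves as if the dimension were $d-r/2$, halfway between $d$ and the dimension $d-r$ of the space of orbits. We also find the exact order for functions that are only smooth along the orbits, and for networks of cosine units. The optimal order is attained with directions placed along random great circles. If $G$ is not transitive on the sphere, independent directions with a bounded density gain nothing in the exponent.

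## 1 Introduction

Projection pursuit regression (Friedman and Stuetzle, 1981) fits a function of $x\in\mathbb R^d$ by a sum of ridge functions,

$$u(x)=\sum_{j=1}^N g_j(\theta_j\cdot x). \tag{1}$$

Both the unit vectors $\theta_j$ and the node functions $g_j$ are free. Every one hidden layer network has this form, whatever its activation function. A basic problem is to identify the properties of a target that reduce the number of hidden units it needs.

Donoho and Johnstone (1989) found one such property. For Gaussian measure in the plane and equally spaced directions, they showed that slow variation with the angle improves the rate of approximation. In their description, a two dimensional problem can behave like one of dimension 1.5. Zhao and Atkeson, in *Projection Pursuit Learning: Approximation Properties*, took up the question for $d>2$. They used independent uniform directions and showed that angular smoothness lowers the constant in the Monte Carlo rate $N^{-1/2}$.

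Angular smoothness is approximate invariance under all rotations. Most targets that have a symmetry have a much smaller one. The energy of $n$ particles, for example, depends on $3n$ variables and is invariant under a three dimensional group of rotations. This paper determines what every closed subgroup of $O(d)$ is worth to the model (1).

The value of symmetry has been studied for other methods. Bietti, Venturi and Bruna (2021) and Tahmasebi and Jegelka (2023) computed it for invariant kernel regression; in the latter work the dimension is replaced by that of the space of orbits. Siegel et al. (2026) obtained approximation rates governed by the same dimension for deep networks and several invariant architectures.

For ridge functions on a ball, symmetry gives no gain. Maiorov (1999) found the order for Sobolev classes, and the results of Oskolkov (1999) and of Konovalov, Leviatan and Maiorov (2009) show that radial functions already attain it. Under Gaussian measure, Bortolotto, Ganacim and Oliveira (2026) proved lower bounds for radial functions in a study of depth separation. We know of no earlier exact rate for the groups of positive dimension that are not transitive on the sphere.

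Our main result (Theorem 1) is that, for Gaussian Sobolev classes in fixed dimension, invariance under a group with $r$ dimensional orbits replaces $d$ by exactly $d-r/2$. Three obstacles have to be overcome:

- The lower bound must allow arbitrary directions and arbitrary cancellation between units. Counting the parameters of the target only sees the dimension $d-r$.
- For most groups no linear subspace meets all orbits at right angles, so the problem does not reduce to such a subspace.
- Unless the group is transitive on the sphere, independent uniform directions do not attain the rate (Theorem 2).

The proofs use several known ideas. The duality between ridge functions and polynomials that vanish on their directions goes back to Vostrecov and Kreines (1961). Our lower bound is a quantitative form of the catalecticant bound for sums of powers (Iarrobino and Kanev, 1999). That invariant polynomials concentrate near the zeros of a moment map is familiar from Guillemin and Sternberg (1982) and Ma and Zhang (2008). Coalescing directions were used by Oskolkov (1999). The step that yields real directions is the observation that this zero set is a union of complexified real planes.

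Section 2 gives examples, and Section 3 defines the smoothness classes. Section 4 gives the lower bound. Section 5 constructs the directions and states the main theorem. Section 6 treats independent directions, and Section 7 counts the parameters inside the node functions. Proofs are in the appendix.

## 2 Examples of Symmetric Functions

The table lists some invariant targets. The last column is the dimension that governs the model (1).

| Target | $d$ | $r$ | $d-r$ | $d-r/2$ |
|---|---|---|---|---|
| invariant under a finite group | $d$ | $0$ | $d$ | $d$ |
| axially symmetric in $\mathbb R^3$ | $3$ | $1$ | $2$ | $5/2$ |
| rotation invariant function of $n\ge2$ points in $\mathbb R^3$ | $3n$ | $3$ | $3n-3$ | $3n-3/2$ |
| function of the eigenvalues of a symmetric $n\times n$ matrix | $\frac{n(n+1)}2$ | $\frac{n(n-1)}2$ | $n$ | $\frac{n(n+3)}4$ |
| radial | $d$ | $d-1$ | $1$ | $(d+1)/2$ |

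Two examples indicate where the directions should go.

**Example 1: axial symmetry.** General polynomials of degree $k$ in $\mathbb R^3$ need about $k^2$ directions for a fixed small relative error. Axially symmetric ones need about $k^{3/2}$. The planes perpendicular to the orbits are the planes through the axis. Roughly, one takes $\sqrt k$ of these and puts $k$ directions in each.

**Example 2: an unknown phase.** Let the circle act on $\mathbb C^n=\mathbb R^{2n}$ by scalar multiplication, with $n\ge2$. A subspace perpendicular to the orbits through its points has dimension at most $n$, so it cannot meet all orbits. Perpendicular two dimensional planes are plentiful, however: they form a hypersurface in the space of all planes. Our construction concentrates its directions on planes near this hypersurface.

## 3 Smoothness Classes along a Group

Fix $d\ge2$. Let $\phi_d$ be the standard Gaussian density and $\|\cdot\|$ the norm of $L^2(\phi_d)$. Write $\varepsilon_N(f)$ for the infimum of $\|f-u\|$ over all sums (1) with $g_j\in L^2(\phi_1)$. The operator $L=-\Delta+x\cdot\nabla$ has eigenvalue $j$ on the Hermite polynomials of degree $j$.

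Let $G$ be a closed subgroup of $O(d)$, with Lie algebra $\mathfrak g$, and put $r=\max_x\dim\mathfrak gx$. Let $\{A_i\}$ be an orthonormal basis of $\mathfrak g$ for the inner product $\frac12\operatorname{tr}A^TB$. Define

$$X_if=(A_ix)\cdot\nabla f,\qquad \Delta_G=\sum_iX_i^2 .$$

The operator $\Delta_G$ commutes with $L$ and with each $X_i$. For $G=O(d)$ it is the Laplace–Beltrami operator, which Zhao and Atkeson use to define angular smoothness.

**Definition 1** *For $0<p,q<\infty$, the class $\mathcal F(p,q)$ consists of the real functions with*

$$\|(1+L)^{p/2}f\|^2+\|(-\Delta_G)^{q/2}f\|^2\le1 .$$

*The class $\mathcal F(p,\infty)$ consists of the real $G$-invariant functions with $\|(1+L)^{p/2}f\|\le1$. The effective dimension of $\mathcal F(p,q)$ is*

$$d_*=d-r+\kappa r,\qquad \kappa=\min\Big\{1,\max\Big\{\frac12,\frac p{2q}\Big\}\Big\}. \tag{2}$$

Thus $p$ counts Cartesian derivatives and $q$ counts derivatives along the orbits. We have $d_*=d$ for $q\le p/2$, and $d_*=d-r/2$ for $q\ge p$. Always $d_*\ge(d+1)/2$.

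Let $S(k,\nu)$ be the span of the joint eigenfunctions on which $L\le k$ and $-\Delta_G\le\nu^2$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $d,G,p,q$.

We use the transform of Bargmann (1961),

$$F(z)=\int f(x)\,e^{z\cdot x-z\cdot z/2}\phi_d(x)\,dx,\qquad z\in\mathbb C^d,$$

where the dot product is bilinear. It maps $L^2(\phi_d)$ unitarily onto the entire functions with finite norm $\|F\|^2=\pi^{-d}\int|F|^2e^{-|z|^2}dz$, and it commutes with $O(d)$. It sends the $j$th eigenspace of $L$ onto the space $\mathcal P_j$ of homogeneous polynomials of degree $j$. The Hermite ridge function $H_j(\theta\cdot x)$ goes to $(\theta\cdot z)^j$, and

$$\langle P,(\theta\cdot z)^j\rangle=j!\,P(\theta)\qquad(P\in\mathcal P_j,\ \theta\in\mathbb R^d). \tag{3}$$

Let $\mathbb S$ be the unit sphere of $\mathbb C^d$ with its uniform probability measure. Then

$$\|P\|^2=\frac{(j+d-1)!}{(d-1)!}\int_{\mathbb S}|P|^2\qquad(P\in\mathcal P_j). \tag{4}$$

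The group enters through the moment map

$$\mu(x+iy)=(x\cdot A_iy)_i .$$

This is the orthogonal projection of $x\wedge y=xy^T-yx^T$ onto $\mathfrak g$. Hence $|\mu(x+iy)|\le|x||y|$, and $\mu(e^{it}z)=\mu(z)$.

## 4 A Lower Bound for Arbitrary Directions

Put $K_u(x,y)=u((x+y)/\sqrt2)$. Say that $u$ has *rank at most* $M$ if $K_u$ is a sum of $M$ products $a(x)b(y)$ with $a,b\in L^2(\phi_d)$. A sum of $N$ ridge polynomials of degree at most $k$ has rank at most $N(k+1)$, whatever its directions and coefficients.

The functions $e_z(x)=\exp(z\cdot x-z\cdot z/2-|z|^2/2)$ are unit vectors in $L^2(\phi_d)$. Write $\Pi_S$ for orthogonal projection onto a subspace $S$.

**Lemma 1** *Let $S$ have a real orthonormal basis of $D$ functions, and suppose that $\|\Pi_Se_z\|^2\le\beta$ for all $z$. Then $S$ contains a real unit vector $f$ such that, for every $M$ and every $u$ of rank at most $M$,*

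$$|\langle f,u\rangle|\le\big(3\cdot2^dM\beta/D\big)^{1/4}\|u\| .$$

**Lemma 2** *For every large $k$ there is a space $S$ as in Lemma 1 with $D/\beta\gtrsim k^{d_*}$, whose real unit vectors satisfy $\langle Lf,f\rangle\lesssim k$ and $ck^{-p/2}f\in\mathcal F(p,q)$.*

For invariant functions, $D$ is of order $k^{d-r}$, which is the parameter count. The additional factor comes from $\beta\lesssim k^{-r/2}$. The function $e_z\sqrt{\phi_d}$ has width of order one, so it sees only this fraction of an orbit of radius $\sqrt k$.

## 5 Using Random Great Circles for Approximation

The first lemma locates the transform of a function that is smooth along the orbits.

**Lemma 3** *Let $1\le j\le k$ and $\nu\ge\sqrt k$. If $F\in\mathcal P_j$ is the transform of an element of $S(k,\nu)$, then for all $R>0$,*

$$\int_{\{z\in\mathbb S:\ |\mu(z)|>R\nu/j\}}|F|^2\le Ce^{-cR}\int_{\mathbb S}|F|^2 .$$

For a two dimensional subspace $V\subset\mathbb R^d$ with orthonormal basis $x,y$, define

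$$m(V)=|\mu(x+iy)|\in[0,1],\qquad n(V)=\min\{k,\ \nu/m(V)\}. \tag{5}$$

These numbers do not depend on the basis. We have $m(V)=0$ exactly when $V$ is perpendicular to the orbits through its points. One can think of $n(V)$ as the highest angular frequency that $S(k,\nu)$ allows in the plane $V$. Let $dV$ be the rotation invariant probability measure on planes.

**Lemma 4** $\displaystyle\int n(V)^{d-1}\,dV\lesssim k^{d-1-r}\nu^r .$

Given an oversampling factor $R$, choose a random set $\Theta$ of directions as follows.

1. Draw planes from a Poisson process with intensity $R^{3d}\,n(V)^{d-2}\,dV$.
2. In each plane drawn, take $\lceil R^2n(V)\rceil$ equally spaced lines through the origin, and a unit vector on each.
3. Add one fixed direction, so that $\Theta$ is never empty.

Fix an integer $s\ge1$. Let $W_j\subset\mathcal P_j$ be spanned by the derivatives $\partial_\theta^\alpha(\theta\cdot z)^j$ with $|\alpha|<s$ and $\theta\in\Theta$. Let $W(\Theta)$ consist of the functions whose transforms lie in $W_0\oplus\dots\oplus W_k$. Replacing derivatives by finite differences shows that every element of $W(\Theta)$ is a limit of sums of $s^d|\Theta|$ ridge polynomials of degree at most $k$.

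**Lemma 5** *There is a constant $R_0$ such that, for $k\ge1$, $\nu\ge\sqrt k$, $R\ge R_0$ and $f\in S(k,\nu)$,*

$$\mathbb E|\Theta|\le CR^{3d+2}k^{d-1-r}\nu^r,\qquad \mathbb E\operatorname{dist}(f,W(\Theta))^2\le C_sR^{-2s}\|f\|^2 .$$

Applying Lemma 5 at dyadic degrees gives an upper bound that matches the lower bound of Section 4.

**Theorem 1** *Let $d\ge2$, let $G$ be any closed subgroup of $O(d)$, and let $0<p<\infty$ and $0<q\le\infty$. Then for $N\ge1$,*

$$\sup_{f\in\mathcal F(p,q)}\varepsilon_N(f)\asymp N^{-\frac p{2(d_*-1)}} . \tag{6}$$

*For $G$-invariant functions, and whenever $q\ge p$, the order is $N^{-p/(2(d-1)-r)}$.*

The exponent depends on the group only through $r$. Exact invariance is not required: $p$ derivatives along the orbits already give the whole gain. The upper bound also covers the components of smooth equivariant maps into a fixed finite dimensional representation, since $\Delta_G$ is bounded on them.

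## 6 Using Independent Directions for Approximation

Zhao and Atkeson draw their directions independently and suggest changing the density to reduce the variance. Such schemes miss the gain in Theorem 1 when the symmetry is only partial.

**Theorem 2** *Suppose $r<d-1$, and fix $b\ge0$. For every $N\ge2$ there is an $f\in\mathcal F(p,\infty)$ with the following property. Let $\theta_1,\dots,\theta_N$ be independent, with densities at most $N^b$ relative to the uniform probability measure on the sphere. Then with probability at least $1/2$, every sum (1) with these directions and with $g_j\in L^2(\phi_1)$ satisfies*

$$\|f-u\|\ge c_b\,N^{-\frac p{2(d-1)}}(\log N)^{-p/2}.$$

Up to the logarithm, this is the rate for functions with no symmetry. It holds even when the node functions are fitted by least squares.

## 7 The Curse of Dimensionality under Symmetry

Theorem 1 counts directions only. To count the parameters of the node functions, say that $g$ has *order* $l$ if it is an exponential polynomial whose translates span a space of dimension $l$. A polynomial of degree $k$ has order $k+1$, and a cosine has order at most 2. The *size* of a network with such node functions is the sum of their orders.

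**Theorem 3** *Under the assumptions of Theorem 1, the worst case error over $\mathcal F(p,q)$ of the best network of size at most $M$ has exact order*

$$M^{-\frac p{2d_*}} . \tag{7}$$

*The same order holds for networks with $M$ units $a\cos(w\cdot x+\delta)$. The upper bound also holds for networks with $M$ logistic sigmoid units.*

To reach error $k^{-p/2}$ on $\mathcal F(p,\infty)$, an expansion in all polynomials uses about $k^d$ coefficients. An expansion in invariant polynomials uses $O(k^{d-r})$, because these are determined by their restrictions to a subspace of dimension $d-r$ (see the proof of Lemma 4). A cosine network needs about $k^{d-r/2}$ units, the geometric mean of the two counts. Since $d_*\ge(d+1)/2$, no subgroup of $O(d)$ removes the dependence of the exponent on $d$.

## 8 Conclusion

For Gaussian Sobolev classes, a one hidden layer network recovers half of the dimensions that a group of rotations makes redundant. The value 1.5 in the plane is the case $d=2$, $r=1$. Unless the group is transitive on the sphere, the gain requires directions arranged to suit it, and great circles nearly perpendicular to the orbits provide such an arrangement.

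The results have limits. The constants depend on $d$ and $G$. We count units and parameters and do not bound the magnitudes of the coefficients. For logistic networks, Theorems 1 and 3 place the effective dimension between $d_*-1$ and $d_*$, and we have not closed this gap.

## 9 Appendix

**Proof of Lemma 1:**

The map $f\mapsto K_f$ is an isometry into $L^2(\phi_d\otimes\phi_d)$. Regard $K_f$ as an integral operator, and let $\|K_f\|_{(t)}$ be the $\ell^t$ norm of its singular values. We first prove an identity that is known in quantum optics:

$$\|K_f\|_{(4)}^4=(2/\pi)^d\int|F(z)|^4e^{-2|z|^2}dz . \tag{8}$$

Let $f$ be a polynomial. Transforming in both variables turns $K_f$ into $K(z,w)=F((z+w)/\sqrt2)$ and preserves singular values. So the left side of (8) is

$$\mathbb E\,K(z_1,w_1)K(z_2,w_2)\overline{K(z_2,w_1)K(z_1,w_2)},$$

where the four vectors are independent standard complex Gaussians. The vectors

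$$a=\tfrac12(z_1+z_2+w_1+w_2),\quad b=\tfrac12(z_1-z_2+w_1-w_2),\quad b'=\tfrac12(z_2-z_1+w_1-w_2)$$

are also independent standard complex Gaussians. The expectation equals

$$\mathbb E\,F\Big(\frac{a+b}{\sqrt2}\Big)F\Big(\frac{a-b}{\sqrt2}\Big)\overline{F\Big(\frac{a+b'}{\sqrt2}\Big)F\Big(\frac{a-b'}{\sqrt2}\Big)} .$$

By the mean value property in $b$ and $b'$, this is $\mathbb E|F(a/\sqrt2)|^4$, the right side of (8). Since $\|K_f\|_{(4)}\le\|f\|$, the identity extends to all $f$ by density.

Let $f_1,\dots,f_D$ be the real basis, and put

$$B(z)=\|\Pi_Se_z\|^2=\sum_l|F_l(z)|^2e^{-|z|^2},\qquad\text{so that}\quad \pi^{-d}\int B(z)\,dz=D. \tag{9}$$

Let $f=\sum\gamma_lf_l$ with independent real standard Gaussians $\gamma_l$. Then $\mathbb E|F(z)|^4e^{-2|z|^2}\le3B(z)^2\le3\beta B(z)$. Hence $\mathbb E\|K_f\|_{(4)}^4\le3\cdot2^d\beta D$, while $\mathbb E\|f\|^4\ge D^2$. Some real unit vector $f\in S$ therefore has $\|K_f\|_{(4)}^4\le3\cdot2^d\beta/D$. Hölder's inequality for singular values gives

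$$|\langle f,u\rangle|=|\langle K_f,K_u\rangle|\le\|K_f\|_{(4)}\|K_u\|_{(4/3)}\le\|K_f\|_{(4)}M^{1/4}\|u\| .\qquad\square$$

**Proof of Lemma 2:**

*The case $q\le p$.* Put $\nu=k^\kappa$, $S=S(k,\nu)$ and $\beta=1$. Since $\kappa q\le p/2$, the norm conditions hold. It remains to bound $D$ from below.

The transform of $e_z$ is $w\mapsto e^{z\cdot w-|z|^2/2}$, from which

$$\langle Le_z,e_z\rangle=|z|^2,\qquad \sum_i\|X_ie_z\|^2=4|\mu(z)|^2+\sum_i|A_iz|^2\le4|\mu(z)|^2+d|z|^2 .$$

Markov's inequality gives

$$1-B(z)\le\frac{|z|^2}k+\frac{4|\mu(z)|^2+d|z|^2}{\nu^2}.$$

As $\nu^2\ge k$, we get $B(z)\ge1/2$ when $|z|^2\le k/(8d)$ and $|\mu(z)|\le\nu/4$. For $z=x+iy$ in this ball, the second condition holds if the component of $y$ in $\mathfrak gx$ has length at most $\nu/(4\sqrt k)$. Since $\dim\mathfrak gx\le r$ and $\nu\le k$, these points have volume $\gtrsim k^d(\nu/k)^r=k^{d_*}$. By (9), $D\gtrsim k^{d_*}$.

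*The case $q>p$.* We construct a space of invariant functions. Fix a unit vector $x_0$ with $\dim\mathfrak gx_0=r$. There is a small $c_0>0$ such that, for $|x-x_0|\le2c_0$, $y\in\mathbb R^d$ and $0<t\le1$, Haar probability measure on $G$ satisfies

$$\Pr\{|gx-y|\le t\}\lesssim t^r,\qquad \Pr\{|gx-x|\le t\}\gtrsim t^r. \tag{10}$$

For the first bound, choose an $r$ dimensional subspace of $\mathfrak g$ on which $A\mapsto Ax_0$ is injective. On a small ball of this subspace, $A\mapsto e^Ax$ is bi-Lipschitz, uniformly for $x$ near $x_0$. So there are $\gtrsim t^{-r}$ disjoint balls of radius $2t$ centered on $Gx$. All balls of that radius centered on $Gx$ have the same probability, and one such ball contains $Gx\cap\{|\cdot-y|\le t\}$. For the second bound, use $|e^Ax-x|\le|Ax|$ and the fact that $A\mapsto Ax$ has rank at most $r$. The second bound implies that $Gx$ is covered by $O(t^{-r})$ balls of radius $2t$.

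Let $\delta=k^{-1/2}$, and let $U$ be the ball of radius $c_0\sqrt k$ about $\sqrt k\,x_0$. Choose a maximal family of orbits that meet $U$ and are more than $4\delta$ apart. Let $D$ be their number. Their $4\delta$-neighborhoods cover $U$, and each has volume $\lesssim\delta^d(\sqrt k/\delta)^r$. Thus $D\gtrsim k^{d-r}$.

Let $T_l$ be the $\delta$-neighborhood of the $l$th orbit. Let $\eta$ be a smooth radial probability density, supported in the unit ball and positive in its interior. Put

$$\psi_l=1_{T_l}*\delta^{-d}\eta(\cdot/\delta).$$

The $\psi_l$ are $G$-invariant and have disjoint supports. Let $S$ be spanned by the functions $\psi_l/\sqrt{\phi_d}$.

We have $\psi_l\ge c$ on $T_l$, so $\|\partial^\alpha\psi_l\|_{L^2(dx)}\le C_\alpha k^{|\alpha|/2}\|\psi_l\|_{L^2(dx)}$. Multiplication by $\sqrt{\phi_d}$ turns $L$ into $-\Delta+|x|^2/4-d/2$, and $|x|\lesssim\sqrt k$ on the supports. Hence $\|(1+L)^tf\|\le C_tk^t\|f\|$ on $S$ for integers $t\ge0$, and by Jensen's inequality for all $t\ge0$. This gives the norm conditions.

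Finally, let $f\in S$ be a unit vector and $\psi=f\sqrt{\phi_d}$. We have $|e_z|\sqrt{\phi_d}=(2\pi)^{-d/4}h$, where $h(x)=e^{-|x-2\operatorname{Re}z|^2/4}$. By Cauchy–Schwarz and the invariance of $\psi$,

$$|\langle f,e_z\rangle|^2\lesssim\int|\psi|^2h\,dx=\int|\psi(x)|^2\int_Gh(gx)\,dg\,dx .$$

On the support of $\psi$, the first bound in (10), which is trivial for $t>1$, shows that the inner integral is

$$\lesssim\sum_{l\ge1}e^{-(l-1)^2/4}(l/\sqrt k)^r\lesssim k^{-r/2}.$$

So we may take $\beta=Ck^{-r/2}$, and $D/\beta\gtrsim k^{d-r/2}$. $\square$

**Proof of Lemma 3:**

Fix a basis element $A$ of $\mathfrak g$, with vector field $X$, and put $T=iA$. The matrix $T$ is Hermitian, has trace zero and has operator norm at most one. The number $\langle Tz,z\rangle$ is, up to sign, twice the corresponding coordinate of $\mu(z)$.

The space $S(k,\nu)$ is invariant under the skew-adjoint operator $X$, which has norm at most $\nu$ there. Expanding in eigenvectors of $X$ gives $\|F\circ e^{tT}\|\le e^{|t|\nu}\|F\|$ for real $t$. Change variables by $e^{tT}$, which has determinant one, and integrate out the radius. This gives

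$$\int_{\mathbb S}|F(z)|^2\,|e^{-tT}z|^{-2(j+d)}\le e^{2|t|\nu}\int_{\mathbb S}|F|^2 .$$

For $|t|\le1/2$ and $z\in\mathbb S$,

$$|e^{-tT}z|^2\le1-2t\langle Tz,z\rangle+4t^2\le\exp(-2t\langle Tz,z\rangle+4t^2).$$

Take $t=\pm1/(2\nu)$ and use $\nu^2\ge j$. We obtain

$$\int_{\mathbb S}|F|^2\exp\big(j|\langle Tz,z\rangle|/\nu\big)\le C\int_{\mathbb S}|F|^2 .$$

Apply Markov's inequality and sum over the basis of $\mathfrak g$. $\square$

**Proof of Lemma 4:**

If $r=0$, use $n(V)\le k$. If $r=d-1$, some orbit is open and closed in the sphere, so $G$ is transitive. Then $\mathfrak gx=x^\perp$ for all unit $x$, so $m(V)>0$ for all $V$. By compactness $m(V)\ge c$, and $n(V)\lesssim\nu$.

Now assume $0<r<d-1$. Let $J(x)$ be the product of the $r$ largest singular values of the map $A\mapsto Ax$ on $\mathfrak g$. It is $G$-invariant and homogeneous, and $J^2$ is a nonzero polynomial. We claim that

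$$\int_{|x|\le1}\frac{dx}{J(x)}<\infty . \tag{11}$$

Take $x_0$ with $\dim\mathfrak gx_0=r$, and let $\Sigma=(\mathfrak gx_0)^\perp$. Every orbit meets $\Sigma$: a point $y$ of the orbit that maximizes $y\cdot x_0$ has $Ay\cdot x_0=0$ for all $A\in\mathfrak g$. The stabilizer $G_0$ of $x_0$ preserves $\Sigma$. Choose finitely many compact smooth $r$ dimensional discs $Q_l\subset G$ whose images cover $G/G_0$. The maps

$$Q_l\times\{x\in\Sigma:|x|\le1\}\to\mathbb R^d,\qquad(g,x)\mapsto gx,$$

together cover the unit ball. Their Jacobians are at most $CJ(x)=CJ(gx)$, because $r$ columns of the differential have the form $gAx$ with $A\in\mathfrak g$ bounded, and the other $d-r$ are unit vectors. The area formula, applied where $J>0$, gives (11).

A random plane is spanned by a uniform unit vector $x$ and by $y=\gamma/|\gamma|$, where $\gamma$ is a standard Gaussian vector in $x^\perp$. For almost every $x$, the linear map $\gamma\mapsto\mu(x+i\gamma)$ has $r$ nonzero singular values, with product $J(x)$. Since $|\gamma|$ is independent of $y$,

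$$\Pr\{m(V)\le t\mid x\}\,\Pr\{|\gamma|\le1\}\le\Pr\{|\mu(x+i\gamma)|\le t\mid x\}\lesssim t^r/J(x).$$

By (11) and homogeneity, $\Pr\{m(V)\le t\}\lesssim t^r$ for all $t>0$. Therefore

$$\int n(V)^{d-1}dV\le(d-1)\int_0^kv^{d-2}\Pr\{m(V)\le\nu/v\}\,dv\lesssim\nu^r\int_0^kv^{d-2-r}dv\lesssim k^{d-1-r}\nu^r.\qquad\square$$

**Proof of Lemma 5:**

Since $n(V)\ge1$, the bound on $\mathbb E|\Theta|$ follows from Lemma 4. Different degrees are orthogonal and constants lie in $W_0$. So it suffices to treat a transform $F\in\mathcal P_j$ with $1\le j\le k$. By (3), $P\in\mathcal P_j$ is orthogonal to $W_j$ exactly when all its derivatives of order less than $s$ vanish on $\Theta$. We show that such a $P$ is small where $F$ is concentrated.

*Step 1: a maximal function.* Let $\angle(z,w)=\arccos(|\langle z,w\rangle|/|z||w|)$, which is a metric on complex lines. Following Peetre (1975), put

$$P^*(z)=\sup_{w\in\mathbb S}|P(w)|\,(1+j\angle(w,z)^2)^{-d}.$$

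Averaging $P$ over the unitary maps that fix $w$ gives the function $w'\mapsto P(w)\langle w',w\rangle^j$. The cap $\{\angle(w',w)\le t\}$ has measure $\sin^{2(d-1)}t$. Taking $t=1/(2\sqrt j)$ and using Jensen's inequality, we find that $|P(w)|^2$ is at most $Cj^{d-1}$ times the integral of $|P|^2$ over this cap. Thus

$$P^*(z)^2\lesssim j^{d-1}\int_{\mathbb S}|P(w')|^2(1+j\angle(w',z)^2)^{-2d}\,dw' .$$

Integrating in $z$ gives

$$\int_{\mathbb S}(P^*)^2\lesssim\int_{\mathbb S}|P|^2 . \tag{12}$$

*Step 2: a chosen plane passes near a given point.* Fix $z\in\mathbb S$ with $|\mu(z)|\le R\nu/j$. After multiplying by a phase, write $z=ax+iby$, with $x,y$ real and orthonormal and $a\ge b\ge0$. Put

$$V=\operatorname{span}(x,y),\qquad\delta=\frac1{R\sqrt j},\qquad h=b+j^{-1/2}\le2 .$$

Call a plane *good* if it has the form $V'=\operatorname{span}(x+u,y+v)$ with $u,v\perp V$, $|u|\le\delta/2$ and $|v|\le\delta/(2h)$. In this chart $dV$ has density bounded below, so the good planes have measure $\gtrsim(\delta^2/h)^{d-2}$. The complexification $V'_{\mathbb C}$ of a good plane contains $a(x+u)+ib(y+v)$, which is within $\delta$ of $z$.

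Since $|(x+u)\wedge(y+v)|\ge1$, we have $m(V')\le m(V)+3\delta/h$. Also $|\mu(z)|=ab\,m(V)$, $a\ge1/\sqrt2$ and $j^{-1/2}\le\nu/j$. Hence

$$h\,m(V')\le b\,m(V)+j^{-1/2}+3\delta\le6R\nu/j .$$

As $k\ge j$, it follows that $n(V')\ge jh/(6R)$. The expected number of good planes drawn is therefore

$$\gtrsim R^{3d}\Big(\frac{jh}R\cdot\frac{\delta^2}h\Big)^{d-2}=R^6 .$$

With probability at least $1-e^{-cR^6}$, some good plane $V'$ is drawn. It carries $n'\ge Rjh/6$ equally spaced directions.

*Step 3: one good plane makes $P(z)$ small.* We claim that, on this event,

$$|P(z)|\le C_sR^{-s}P^*(z)\qquad\text{for every }P\in\mathcal P_j\text{ orthogonal to }W_j. \tag{13}$$

Let $z'$ be the orthogonal projection of $z$ onto $V'_{\mathbb C}$, and let $w=z-z'$, so $|w|\le\delta$. Choose $\xi\in V'_{\mathbb C}$ orthogonal to $z'$ with $|\xi|=|z'|$. Expand

$$P(z'+\zeta\xi+\tau w)=\sum_{l\ge0}\tau^lq_l(\zeta),\qquad q_l(\zeta)=\frac1{l!}\big((w\cdot\nabla)^lP\big)(z'+\zeta\xi).$$

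Then $P(z)=\sum_lq_l(0)$.

Let $0\le\rho\le1$, $|\zeta|\le\rho$ and $|\tau|\le R$. The three vectors $z',\xi,w$ are orthogonal. So the argument of $P$ has squared length at most $1+\rho^2+1/j$, and its angle with $z$ is at most $\rho+3j^{-1/2}$. Homogeneity and Cauchy's estimate in $\tau$ give

$$|q_l(\zeta)|\le CR^{-l}e^{j\rho^2/2}(1+j\rho^2)^dP^*(z)\qquad(|\zeta|\le\rho). \tag{14}$$

With $\rho=0$, the terms $l\ge s$ contribute at most $CR^{-s}P^*(z)$.

Now let $l<s$. The homogeneous polynomial $(w\cdot\nabla)^lP$ vanishes on $n'$ distinct lines in $V'_{\mathbb C}$. If $n'>j$, then $q_l=0$. Otherwise put $\rho=n'/(13j)$, so that $Rh/78\le\rho\le1/13$. For $R_0$ large,

$$\angle(z',x+u)\le2b+3\delta\le2h\le\rho/8 .$$

At least $n'\rho/(4\pi)-1\ge j\rho^2-1$ of the chosen lines are within angle $\rho/8$ of $x+u$. Each is spanned by a vector $z'+\zeta\xi$ with $|\zeta|\le\tan(\rho/4)\le\rho/e$, and these values of $\zeta$ are distinct zeros of $q_l$. Jensen's formula on the disc of radius $\rho$ and (14) give

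$$|q_l(0)|\le Ce^{-j\rho^2/2}(1+j\rho^2)^dP^*(z).$$

Since $j\rho^2\ge(R/78)^2$, this is at most $C_sR^{-s}P^*(z)$. This proves (13).

*Step 4: duality.* Let $Z\subset\mathbb S$ be the random closed set of points at which (13) holds. By (4) we may compute relative errors in $L^2(\mathbb S)$. For a unit vector $P\perp W_j$, (12) and (13) give

$$|\langle F,P\rangle|\le C_sR^{-s}\|F\|+\|F1_{\mathbb S\setminus Z}\| .$$

The right side therefore bounds $\operatorname{dist}(F,W_j)$. By Lemma 3, Steps 2 and 3, and Fubini's theorem,

$$\mathbb E\|F1_{\mathbb S\setminus Z}\|^2\le(Ce^{-cR}+e^{-cR^6})\|F\|^2\le C_sR^{-2s}\|F\|^2 .\qquad\square$$

**Proof of Theorem 1:**

*Lower bound.* Take the unit vector $f$ given by Lemmas 1 and 2. Since $\langle Lf,f\rangle\lesssim k$, there is an integer $k'\lesssim k$ such that the part of $f$ of Hermite degree above $k'$ has norm at most $1/4$. Let $u$ be any sum (1). Its projection onto degrees at most $k'$ is a sum of $N$ ridge polynomials, of rank at most $N(k'+1)$. Hence

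$$|\langle f,u\rangle|\le\Big(\tfrac14+C(Nk^{1-d_*})^{1/4}\Big)\|u\| .$$

Choose $k\asymp N^{1/(d_*-1)}$ large enough that the factor is at most $1/2$. Then $\varepsilon_N(f)\ge\sqrt3/2$. Since $ck^{-p/2}f\in\mathcal F(p,q)$, the lower bound follows.

*Upper bound.* Let $\Pi_k$ be the projection onto $S(k,dk^\kappa)$. For $f\in\mathcal F(p,q)$,

$$\|f-\Pi_kf\|\lesssim k^{-p/2}. \tag{15}$$

Indeed, this is clear for the part of degree above $k$. Consider the remaining part on which $-\Delta_G>(dk^\kappa)^2$. It vanishes if $q=\infty$. It also vanishes if $\kappa=1$, because $-\Delta_G\le-\Delta_{O(d)}\le k(k+d-2)$ in degrees at most $k$. In the other cases its norm is at most $k^{-\kappa q}\le k^{-p/2}$.

Let $k=2^a$. Write $\Pi_kf=\sum_{l=0}^af_l$, with $f_0=\Pi_1f$ and $f_l=(\Pi_{2^l}-\Pi_{2^{l-1}})f$. By (15), $\|f_l\|\lesssim2^{-lp/2}$. Put

$$\lambda=\frac{d_*-1}{2(3d+2)},\qquad s=\lceil p/\lambda\rceil,\qquad R_l=R_02^{\lambda(a-l)} .$$

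Apply Lemma 5 to $f_l\in S(2^l,d2^{l\kappa})$ with factor $R_l$, obtaining a set $\Theta_l$. Then

$$\mathbb E\sum_l|\Theta_l|\lesssim\sum_{l=0}^a2^{(a-l)(d_*-1)/2}\,2^{l(d_*-1)}\lesssim k^{d_*-1},$$

$$\mathbb E\sum_l\operatorname{dist}(f_l,W(\Theta_l))\lesssim\sum_{l=0}^a2^{-p(a-l)}\,2^{-lp/2}\lesssim k^{-p/2}.$$

By Markov's inequality, some outcome satisfies both bounds with the constants tripled. Replace derivatives by finite differences and take real parts. Together with (15), this shows that $f$ is within $Ck^{-p/2}$ of a sum of at most $Ck^{d_*-1}$ real ridge polynomials of degree at most $k$. Take the largest $a$ for which this count is at most $N$. Bounded values of $N$ are covered by $\varepsilon_N(f)\le1$. $\square$

**Proof of Theorem 2:**

Since $G$ is not transitive on the sphere, there is a nonzero real invariant homogeneous harmonic polynomial $Y_0$ of some degree $j_0\ge1$. The polynomial $|x|^2$ is prime in $\mathbb R[x]$ and does not divide $Y_0$, so it divides no power of $Y_0$. The harmonic parts of these powers give nonzero invariant harmonics in every degree $j$ divisible by $j_0$.

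Let $Y$ be one of them, with mean square one on the real unit sphere. It is an eigenfunction of $L$ and equals its own transform. The Gaussian moment $\mathbb E|x|^{2j}$ and the addition theorem for spherical harmonics give

$$\|Y\|^2=d(d+2)\cdots(d+2j-2)\ge2^jj!,\qquad\max_{|\theta|=1}|Y(\theta)|\le(j+d)^{d/2}.$$

Let $l$ be the least even integer with $\dim\mathcal P_l\ge N$, so that $2\le l\lesssim N^{1/(d-1)}$. For each $i$, choose a real $Q_i\in\mathcal P_l$ that vanishes at all the directions other than $\theta_i$, depends measurably only on those directions, and has maximum modulus one on the real sphere.

We use the inequality of Brudnyi and Ganzburg (1973): if a measurable set $E$ fills a fraction at least $t$ of a convex body in $\mathbb R^d$, then a polynomial $Q$ of degree at most $l$ is bounded on the body by $(4d/t)^l\sup_E|Q|$. Apply it to cones in the unit ball. It shows that $|Q_i|<(t/4d)^l$ on at most a fraction $t$ of the sphere. Take $t=N^{-b-1}/2$. By independence and a union bound, with probability at least $1/2$,

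$$|Q_i(\theta_i)|\ge(8dN^{b+1})^{-l}\quad\text{for all }i .$$

On this event, for even $j\ge l$, put

$$P(z)=(z\cdot z)^{(j-l)/2}\sum_i\frac{Y(\theta_i)}{Q_i(\theta_i)}\,Q_i(z).$$

The polarization inequality gives $|Q_i|\le(2e)^l$ on $\mathbb S$. By (4),

$$\frac{\|P\|}{\|Y\|}\le2^{-j/2}(j+d)^d\,N\,(16edN^{b+1})^l .$$

This is at most $1/2$ for a suitable even multiple $j$ of $j_0$ with $j\le C_b\,l\log N$. The choice of $j$ does not depend on the directions.

The polynomial $Y-P$ vanishes at every $\theta_i$. By (3), the function with transform $Y-P$ is orthogonal to all ridge functions in these directions. So the projection of $Y$ onto their closed span has norm at most $\|P\|\le\|Y\|/2$. Take $f=(1+j)^{-p/2}Y/\|Y\|$. $\square$

**Proof of Theorem 3:**

A network of size $M$ has rank at most $M$, and a network of $M$ cosine units has rank at most $2M$. Apply Lemmas 1 and 2 with $k$ a large constant times $M^{1/d_*}$. The resulting unit vector $f$ satisfies $|\langle f,u\rangle|\le\|u\|/2$ for all these networks. The function $ck^{-p/2}f$ gives the lower bound in (7).

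The proof of Theorem 1 reaches error $Ck^{-p/2}$ with $O(k^{d_*-1})$ polynomial node functions of degree at most $k$. This network has size $O(k^{d_*})$, which gives the upper bound.

To pass to cosine or logistic units, we use the standard finite difference argument (Mhaskar, 1996). For either activation $\sigma$, choose $\delta$ with $\sigma^{(l)}(\delta)\ne0$ for $0\le l\le k$. Take the $l$th forward difference quotient of $w\mapsto\sigma(wt+\delta)$ at $w=0$, with step $\tau$. As $\tau\to0$ it converges to $t^l\sigma^{(l)}(\delta)$ in $L^2(\phi_1)$, because $\sigma^{(l)}$ is bounded and continuous. Each polynomial node function is therefore a limit of combinations of the $k+1$ units $\sigma(l\tau t+\delta)$, $0\le l\le k$. The total number of units is $O(k^{d_*})$. $\square$

## 10 References

Bargmann, V. (1961) "On a Hilbert Space of Analytic Functions and an Associated Integral Transform, Part I." *Communications on Pure and Applied Mathematics*, 14, 187-214.

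Bietti, A., Venturi, L. and Bruna, J. (2021) "On the Sample Complexity of Learning under Geometric Stability." *Advances in Neural Information Processing Systems*, 34.

Bortolotto, C., Ganacim, F. and Oliveira, R. I. (2026) "Depth Separation for Neural Networks under Gaussian Measure." arXiv:2610.28800.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973) "On an Extremal Problem for Polynomials in n Variables." *Mathematics of the USSR-Izvestiya*, 7, 345-356.

Donoho, D. L. and Johnstone, I. M. (1989) "Projection-Based Approximation and a Duality with Kernel Methods." *The Annals of Statistics*, 17, 58-106.

Friedman, J. H. and Stuetzle, W. (1981) "Projection Pursuit Regression." *Journal of the American Statistical Association*, 76, 817-823.

Guillemin, V. and Sternberg, S. (1982) "Geometric Quantization and Multiplicities of Group Representations." *Inventiones Mathematicae*, 67, 515-538.

Iarrobino, A. and Kanev, V. (1999) *Power Sums, Gorenstein Algebras, and Determinantal Loci.* Lecture Notes in Mathematics, no. 1721.

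Konovalov, V. N., Leviatan, D. and Maiorov, V. E. (2009) "Approximation of Sobolev Classes by Polynomials and Ridge Functions." *Journal of Approximation Theory*, 159, 97-108.

Ma, X. and Zhang, W. (2008) *Bergman Kernels and Symplectic Reduction.* Astérisque, no. 318.

Maiorov, V. E. (1999) "On Best Approximation by Ridge Functions." *Journal of Approximation Theory*, 99, 68-94.

Mhaskar, H. N. (1996) "Neural Networks for Optimal Approximation of Smooth and Analytic Functions." *Neural Computation*, 8, 164-177.

Oskolkov, K. I. (1999) "Linear and Nonlinear Methods of Relief Approximation." Reprinted in *Contemporary Mathematics. Fundamental Directions*, 25 (2007), 126-148.

Peetre, J. (1975) "On Spaces of Triebel-Lizorkin Type." *Arkiv för Matematik*, 13, 123-130.

Siegel, J. W., Hordan, S., Lawrence, H., Syed, A. and Dym, N. (2026) "Quantitative Approximation Rates for Group Equivariant Learning." arXiv:2602.20370.

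Tahmasebi, B. and Jegelka, S. (2023) "The Exact Sample Complexity Gain from Invariances for Kernel Regression." *Advances in Neural Information Processing Systems*, 36.

Vostrecov, B. A. and Kreines, M. A. (1961) "Approximation of Continuous Functions by Superpositions of Plane Waves." *Soviet Mathematics Doklady*, 2, 1326-1329.

Zhao, Y. and Atkeson, C. G. "Projection Pursuit Learning: Approximation Properties." Manuscript, MIT Artificial Intelligence Laboratory.
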